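# Minimum or saddle? Optimal anytime-valid curvature envelopes for stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing anytime-valid envelopes for stochastic gradient descent (SGD) either assume a form of convexity or certify only approximate stationarity, so they cannot tell a minimum from a saddle. We ask what the trajectory itself can certify about the smallest eigenvalue of the Hessian. For objectives with a Lipschitz Hessian and nondegenerate sub-Gaussian martingale noise, we construct a lower confidence sequence for this eigenvalue that uses no additional oracle calls. Measure time by $S=\eta t$, where $\eta$ is the step size. Near a minimum with Hessian $H$ and smallest eigenvalue $\mu$, the level-$\alpha$ envelope becomes positive at

$$S\asymp \mu^{-1}\log(1/\alpha)+(\operatorname{Tr}H^{-4})^{1/4}\log^{3/4}(1/\alpha),$$

and is afterwards of order $\min\{\mu,(S/\operatorname{Tr}H^{-4})^{1/3}\}$. Both expressions are optimal for every $H$, up to constants and an iterated logarithm. The matching bounds hold for quadratics, and for general objectives at small step sizes. In particular, a well-conditioned run in dimension $d$ certifies positive curvature after order $d^{1/4}$ relaxation times, although estimating its Hessian takes order $d$.

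## 1 Introduction

We study what a run of SGD can prove about the shape of the objective around its current iterate. Let $F:\mathbb R^d\to\mathbb R$ be twice differentiable and possibly nonconvex, and consider

$$x_t=x_{t-1}-\eta g_t,\qquad \xi_t:=\nabla F(x_{t-1})-g_t. \tag{1}$$

Bonnerjee and Ramdas (2026) give a general recipe for observable, time-uniform bounds on the performance of such iterations. Their envelopes for the distance to the minimizer (§3.1 and §3.3 there) require the user to supply a curvature constant. Their envelope for smooth nonconvex objectives (§3.2 there) needs no lower bound on the curvature, but it certifies stationarity, which a saddle also has. The smallest Hessian eigenvalue is thus an input to the first kind of envelope and invisible to the second.

We make this eigenvalue the performance measure, and look for an observable sequence $\Lambda_t$ such that

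$$\mathbb P\big(\lambda_{\min}(\nabla^2F(x_t))\ge\Lambda_t\text{ for all }t\ge0\big)\ge1-\alpha. \tag{2}$$

This raises two questions.

- (i) Observability: *can the run certify its own curvature?* The offending direction is unknown, and a run of fewer than $d$ steps does not even span the space.
- (ii) Sharpness: *how long must it run before $\Lambda_t$ can be positive?* For $H=\mu I$, natural guesses are the relaxation time $1/\mu$ and the time $d/\mu$ needed to estimate $H$.

The answer to (i) is yes. At a fixed confidence level, the answer to (ii) is the Schatten-4 norm of the inverse Hessian, $(\operatorname{Tr}H^{-4})^{1/4}$. Our construction keeps the two-module structure of Bonnerjee and Ramdas, with the inequalities reversed.

- The *optimization module* writes the difference of two consecutive batch means as a weighted sum of the noise. The weights are large in any direction of small or negative curvature.
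- The *statistical module* bounds weighted noise sums from below. A single bad direction then forces large inner products between early and late differences, whatever happens in the other directions.

The fourth power has a simple origin. Take batches of duration $s$, and measure variances in units of $\eta\sigma^2$, where $\sigma^2$ is the noise level. A difference of batch means has variance of order $s$ in a flat direction, and $1/(s\lambda^2)$ in a direction of curvature $\lambda\gg1/s$. Its squared norm adds these variances, so it exposes a flat direction once $s^2\gg\operatorname{Tr}H^{-2}$. An inner product of two distant differences adds them in quadrature, and needs only $s^4\gg\operatorname{Tr}H^{-4}$. We prove that no other use of the trajectory does better.

| Statement certified | Instance | Necessary and sufficient $S$ |
|---|---|---|
| $\lambda_{\min}\ge-\gamma$ | worst case over $H\succeq0$ | $(\log d)/\gamma$ |
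| $\lambda_{\min}>0$ | any $H\succ0$ | $(\operatorname{Tr}H^{-4})^{1/4}$ |
| $\lambda_{\min}\ge\ell$, for $(\operatorname{Tr}H^{-4})^{-1/4}\le\ell\le c\mu$ | any $H\succ0$ | $\ell^3\operatorname{Tr}H^{-4}$ |

*Table 1. Consequences of Theorems 4.1 and 4.3 at fixed $\alpha$, up to constants and iterated logarithms. The first row assumes that $d$ is large and $\gamma\le1/\eta$.*

### 1.1 Prior Work

**Time-uniform boundaries and diagnostics.** Besides the source paper, envelopes for SGD appear in Pham et al. (2025), Aolaritei and Jordan (2025), Aolaritei et al. (2026) and Chang et al. (2026). They concern distance, suboptimality or first-order stationarity. Inner products of successive gradients are a classical convergence diagnostic (Pflug, 1990; Chee and Toulis, 2018), and batch means are a standard tool for SGD inference (Chen et al., 2020). Our statistic combines the two. We know of no earlier envelope of the form (2).

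**Saddle points.** Noise makes stochastic approximation avoid strict saddles (Pemantle, 1990), with quantitative versions in Ge et al. (2015) and Jin et al. (2021). These are guarantees about an algorithm, and they tolerate slightly negative curvature. The curvature at a given point can be tested with additional, specially chosen queries (Kuczyński and Woźniakowski, 1992; Allen-Zhu and Li, 2018). We use the unmodified run.

**Learning from one trajectory.** The closest existing route to (2) is to identify the linearized dynamics by least squares (Simchowitz et al., 2018). For $H=\mu I$, any estimate of $H$ that is accurate in operator norm requires $S\gtrsim d/\mu$; see Proposition 4.2. We improve on this route by a factor of $d^{3/4}$. Belomestny et al. (2026) prove lower bounds for estimating the limiting variance from one SGD trajectory.

**Borrowed techniques.** Our counting argument is the small-ball method (Mendelson, 2015; Simchowitz et al., 2018). Discarding the diagonal of a Gram matrix is familiar from high-dimensional covariance inference (Chen et al., 2010; Kong and Valiant, 2017). The lower bound uses a conditioned second moment, as in spiked models (Perry et al., 2018).

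### 1.2 Organization of the paper

Section 2 collects three probabilistic lemmas. Section 3 constructs the envelope, and Section 4 gives its rates and the matching lower bounds. Proofs are in the appendix.

**Notations.** We write $\mathbb E_{t}$ for expectation given $\mathcal F_t$, the history up to time $t$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A random vector $X$ is *$\Gamma$-sub-Gaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{v^\top\Gamma v/2}$ for all $v$. The constants $c,C>0$ may change from line to line.

## 2 Probabilistic tools: small balls and random signs

### 2.1 Assumptions on $\xi_t$ and $F$

**Assumption 1.** For known $0<\sigma_0\le\sigma$, conditionally on $\mathcal F_{t-1}$, the noise $\xi_t$ is $\sigma^2I$-sub-Gaussian and $\mathbb E_{t-1}[\xi_t\xi_t^\top]\succeq\sigma_0^2I$.

**Assumption 2.** For a known $L_H\ge0$, we have $\|\nabla^2F(x)-\nabla^2F(y)\|\le L_H\|x-y\|$ for all $x,y$.

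Some lower bound on the noise is needed, since a noiseless run on the stable manifold of a saddle looks exactly like a run near a minimum. The bound holds by design when isotropic noise is injected, as in perturbed SGD or Langevin dynamics. Put $p:=(\sigma_0/\sigma)^4/45$.

### 2.2 Three lemmas

The first lemma gives validity, the second gives the rates, and the third gives the lower bound.

**Lemma 2.1.** Grant Assumption 1. Let $a\in\mathbb R$ and $v_1,\dots,v_m\in\mathbb R^d$ be $\mathcal F_b$-measurable, and put $w^2=\sum_r\|v_r\|^2$. Then

$$\mathbb P\Big(\Big|a+\sum_{r=1}^m\langle v_r,\xi_{b+r}\rangle\Big|\ge\frac{\sigma_0w}2\ \Big|\ \mathcal F_b\Big)\ge p.$$

For i.i.d. Gaussian noise, $p$ may be replaced by $0.6$ here and below.

**Lemma 2.2.**

1. If $X$ is $\Gamma$-sub-Gaussian, $M\succeq0$ and $2\operatorname{Tr}(M\Gamma)<1$, then $\mathbb Ee^{X^\top MX}\le(1-2\operatorname{Tr}(M\Gamma))^{-1/2}$.
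2. Let $\mathbf M$ be a random matrix with $k$ rows such that $\mathbf M^\top q$ is $\Gamma$-sub-Gaussian for every unit vector $q$. Then $\|\mathbf M\|^2\le8\operatorname{Tr}\Gamma+48k\|\Gamma\|$ with probability at least $1-e^{-k}$.

Lemma 2.2 is standard; compare Hsu et al. (2012). For the next lemma, split a Euclidean space into $d$ blocks of coordinates. For $\epsilon\in\{\pm1\}^d$, let $J_\epsilon$ multiply block $i$ by $\epsilon_i$.

**Lemma 2.3 (Random signs).** Let $P,N\succeq0$ with $\|N\|\le1/4$, and put $\Delta:=\sum_i(\|P_{ii}\|_F^2+\|N_{ii}\|_F^2)$, where $P_{ii},N_{ii}$ are the diagonal blocks. For uniform $\epsilon$,

$$\mathrm{TV}\Big(\mathbb E_\epsilon\,\mathcal N\big(0,I+J_\epsilon(P-N)J_\epsilon\big),\ \mathcal N(0,I)\Big)\le6\Delta^{1/3}.$$

No bound on $\|P\|$ is required. Random signs hide even a very large perturbation if its diagonal blocks are small.

## 3 Anytime-valid curvature boundaries in stochastic gradient descent

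### 3.1 Optimization module

A *window* is a deterministic triple $(t_0,m,k)$. It consists of the $2k+1$ blocks of $2m$ iterates that follow time $t_0$. Block $j$ has midpoint $b_j:=t_0+(2j-1)m$, and we record the difference between the means of its two halves,

$$D_j:=\frac1m\sum_{r=1}^m\big(x_{b_j+r}-x_{b_j-m+r}\big).$$

Let $H_0:=\nabla^2F(x_{t_0})$, and write $\nabla F(x_{s-1})=\nabla F(x_{t_0})+H_0(x_{s-1}-x_{t_0})+e_s$. Assumption 2 gives $\|e_s\|\le L_H\|x_{s-1}-x_{t_0}\|^2/2$. Define the polynomials

$$W_r(\lambda):=\frac\eta m\sum_{l=0}^{r-1}(1-\eta\lambda)^l,\qquad Q_m(\lambda):=\sum_{r=1}^mW_r(\lambda)^2.$$

Unrolling (1) from time $b_j$ gives, for an $\mathcal F_{b_j}$-measurable vector $c_j$,

$$D_j=c_j+\sum_{r=1}^mW_{m-r+1}(H_0)\,(\xi_{b_j+r}-e_{b_j+r}). \tag{3}$$

The function $Q_m$ is nonincreasing on $(-\infty,1/\eta]$. Less curvature therefore means more fresh noise in $D_j$.

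### 3.2 Boundaries for the smallest eigenvalue

Let $\mathbf U$ have rows $D_1,\dots,D_k$, and let $\mathbf V$ have rows $D_{k+2},\dots,D_{2k+1}$. The middle block is discarded. With $\sup\emptyset=-\infty$, set

$$T:=\frac1k\|\mathbf V\mathbf U^\top\|,\qquad \widehat\lambda:=\sup\big\{\lambda\le1/\eta:\ p\sigma_0^2Q_m(\lambda)>32T\big\}.$$

Call the window *admissible* if $L_H^2\sum_s\|x_{s-1}-x_{t_0}\|^4\le\sigma_0^2/4$, where the sum runs over the window. All of these quantities are observable.

**Proposition 3.1.** Under Assumptions 1 and 2, the probability that a given window is admissible and has $\widehat\lambda>\lambda_{\min}(H_0)$ is at most $2e^{-pk/8}$.

We now stitch over scales. For each $j\ge3$, use every window with $t_0=2^j$ for which $m$ and $k$ are powers of two satisfying

$$mk=2^{j-3},\qquad k\ge k_j:=(8/p)\log(2j^3/\alpha).$$

Each of them ends before time $2^{j+1}$. Define

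$$\Lambda_t:=\sup\big\{\widehat\lambda-L_H\|x_t-x_{t_0}\|\big\}, \tag{4}$$

where the supremum is over the admissible windows completed by time $t$.

**Theorem 3.2 (Validity).** Under Assumptions 1 and 2, the envelope (4) satisfies (2) for every $d$, every $\eta>0$ and every $x_0$.

## 4 Optimality properties of the boundary

Throughout this section, $\alpha\le1/16$ and $S=\eta t$. For $H\succ0$ with smallest eigenvalue $\mu$, define

$$\mathcal T_h(H):=\frac h\mu+h^{3/4}(\operatorname{Tr}H^{-4})^{1/4},\qquad \mathcal C_S(H):=\min\Big\{\mu,\Big(\frac S{\operatorname{Tr}H^{-4}}\Big)^{1/3}\Big\}.$$

Let $\mathbb P_H$ be the law of a run *in equilibrium*: $F(x)=x^\top Hx/2$, the noise is i.i.d. $\mathcal N(0,\sigma^2I)$, and $x_0$ has the stationary distribution.

### 4.1 Rates of the envelope

**Theorem 4.1.** Let $F$ be quadratic, with a minimizer $x^\star$ and Hessian $0\preceq H\preceq I/\eta$. Grant Assumption 1, and compute (4) with $L_H=0$. Suppose that $x_0=x^\star$ or that the run is in equilibrium. Put $h:=\log(1/\alpha)+\log\log(t+2)$. With constants depending only on $\sigma/\sigma_0$, each of the following holds with probability at least $1-\alpha$.

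1. If $H\succ0$ and $S\ge C\,\mathcal T_h(H)$, then $\Lambda_t\ge c\,\mathcal C_S(H)$.
2. If $t\ge Ch\log(2d)$, then $\Lambda_t\ge-Ch\log(2d)/S$.

Part 1 holds from any $x_0$ if, in addition, $\mu S\ge C\log\big(2+d\mu\|x_0-x^\star\|^2/(\eta\sigma^2)\big)$.

The iterated logarithm comes only from stitching. A single window tuned to $H$ and $S$ attains part 1 with $h=\log(1/\alpha)$.

### 4.2 Lower bounds

The obstruction is that a slow direction can be hidden inside any Hessian.

**Proposition 4.2.** Let $0\prec H\preceq I/(5\eta)$ and $0<\ell<\mu$. There are symmetric matrices $H_\epsilon\preceq H$, indexed by $\epsilon\in\{\pm1\}^d$ and each with smallest eigenvalue $\ell$, such that the laws of $(x_0,\dots,x_t)$ satisfy

$$\mathrm{TV}\big(\mathbb P_H,\ \mathbb E_\epsilon\mathbb P_{H_\epsilon}\big)\le C\Big(\frac{1+S\ell}{\ell^4\operatorname{Tr}H^{-4}}\Big)^{1/3}$$

for a universal constant $C$.

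The matrices come from a rank-one perturbation of $H^2$. With this choice, the covariance of the whole path increases, apart from a small discretization term, so Lemma 2.3 applies.

Call any sequence $\Lambda_t(x_0,\dots,x_t)$ *valid* if it satisfies (2) for every quadratic $F$ and every $x_0$ under i.i.d. $\mathcal N(0,\sigma^2I)$ noise. It may depend on $\sigma$, and it may be tailored to the instance on which it is judged.

**Theorem 4.3.** Let $(\Lambda_t)$ be valid, and put $\bar\Lambda_t:=\max_{s\le t}\Lambda_s$. There are universal constants such that the following hold for all $t\ge1$ and all $0\prec H\preceq I/(5\eta)$.

1. If $S\le c\,\mathcal T_{\log(1/\alpha)}(H)$, then $\mathbb P_H(\bar\Lambda_t>0)\le1/2$.
2. $\mathbb P_H\big(\bar\Lambda_t>C\,\mathcal C_S(H)\big)\le1/2$.
3. If $F\equiv0$, $x_0=0$ and $d\ge C$, then $\mathbb P\big(\bar\Lambda_t>-(\log d)/(16S)\big)\le1/2$.

Thus the single envelope (4) is optimal at every such $H$, in both its waiting time and its subsequent growth.

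Part 1 also prices the curvature input of the source paper. Suppose that an envelope $R_t$ covers $\|x_t-x^\star\|^2$ for each minimizer $x^\star$ of each convex quadratic. When the Hessian is singular, sending $x^\star$ to infinity shows that $R_t$ is ever finite with probability at most $\alpha$. The proof of part 1 uses nothing else. Hence, with $\mathbb P_H$-probability at least $1/2$, such an envelope stays infinite until time $c\,\mathcal T_{\log(1/\alpha)}(H)$.

### 4.3 Beyond quadratic objectives

**Corollary 4.4.** Let $F$ satisfy Assumption 2 and have a local minimum at $0$ with Hessian $0\prec H\preceq I/(5\eta)$. Let the noise and $x_0$ be distributed as under $\mathbb P_H$, take $\sigma_0=\sigma$, and put

$$\varepsilon:=\eta\,S\,L_H^2\sigma^2(\operatorname{Tr}H^{-1})^2.$$

Then Theorem 4.1(1), for the envelope computed with this $L_H$, and Theorem 4.3(1)–(2) hold for the run on $F$, with their probabilities changed by at most $C\sqrt\varepsilon$.

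## 5 Conclusion

An SGD run can certify that the curvature around it is positive long before it can estimate that curvature. The waiting time is governed by the Schatten-4 norm of the inverse Hessian.

The results have several limits. The step size is constant and the noise floor is known. The constants depend on $\sigma/\sigma_0$ and are not optimized, and we report no experiments. For nonquadratic objectives, validity holds at every step size, but sharpness is proved only at small ones. Finally, the lower bounds concern monitoring of the unmodified run. For example, for a quadratic started at its minimizer, running SGD on $F-\ell\|x-x_0\|^2/2$ with $\ell\le\mu$ certifies curvature $\ell/2$ in time $O(h\log(2d)/\ell)$, by Theorem 4.1(2).

# Appendix

## A Proofs of results in §2

**Proof of Lemma 2.1.** The case $w=0$ is trivial, so condition on $\mathcal F_b$ and scale to $w=1$. The sum $M=\sum_r\langle v_r,\xi_{b+r}\rangle$ is centered and $\sigma^2$-sub-Gaussian, and its variance is at least $\sigma_0^2$. Integrating its tail bound gives $\mathbb EM^4\le16\sigma^4$. For $X=a+M$, we therefore have $\mathbb EX^2\ge a^2+\sigma_0^2$ and

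$$(\mathbb EX^4)^{1/2}\le(|a|+2\sigma)^2\le(1+4\sigma^2/\sigma_0^2)(a^2+\sigma_0^2)\le5(\sigma/\sigma_0)^2\,\mathbb EX^2.$$

The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\mathbb EX^2/4)\ge\frac9{400}(\sigma_0/\sigma)^4\ge p$. For Gaussian noise, $a=0$ is the worst case, and $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.6$. ∎

**Proof of Lemma 2.2.** Let $G$ be an independent standard Gaussian vector, and let $m_i<1/2$ be the eigenvalues of $M^{1/2}\Gamma M^{1/2}$. Then

$$\mathbb Ee^{X^\top MX}=\mathbb Ee^{\sqrt2\langle M^{1/2}G,X\rangle}\le\prod_i(1-2m_i)^{-1/2}.$$

Part 1 follows from $\prod_i(1-2m_i)\ge1-2\sum_im_i$.

For part 2, take $M=I/(4\|\Gamma\|)$. The product is then at most $\exp(\operatorname{Tr}\Gamma/(2\|\Gamma\|))$, so

$$\mathbb P\big(\|X\|^2>2\operatorname{Tr}\Gamma+12k\|\Gamma\|\big)\le e^{-3k}.$$

Apply this to $X=\mathbf M^\top q$ for $q$ in a $1/2$-net of the sphere with at most $5^k$ points. The norm $\|\mathbf M\|$ is at most twice the maximum of $\|\mathbf M^\top q\|$ over the net. ∎

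**Proof of Lemma 2.3.** Put $\delta=\Delta^{2/3}$. We may assume $0<\delta\le1/32$, since otherwise the claim is trivial. Write $N_\epsilon=J_\epsilon NJ_\epsilon$. Draw $\zeta\sim\mathcal N(0,P)$ independently of $\epsilon$, and then draw conditionally independent vectors

$$Y_1\sim\mathcal N(J_\epsilon\zeta,I/2),\qquad Y_2\sim\mathcal N(0,I/2-N_\epsilon).$$

The sum $Y_1+Y_2$ has the mixture law. It therefore suffices to compare $(Y_1,Y_2)$ with two independent $\mathcal N(0,I/2)$ vectors.

Let $q(\zeta)=\sum_i\zeta_i^\top P_{ii}\zeta_i$, so that $\mathbb Eq(\zeta)\le\Delta$. Replacing $\zeta$ by $\tilde\zeta=\zeta\mathbf 1\{q(\zeta)\le\delta\}$ costs at most $\Delta/\delta=\Delta^{1/3}$ in total variation. Let primes denote independent copies, and put $\tau_i=\epsilon_i\epsilon_i'$. After the replacement, Gaussian integration gives

$$1+\chi^2=\mathbb E\Big[\exp\Big(2\sum_i\tau_i\langle\tilde\zeta_i,\tilde\zeta_i'\rangle\Big)\det(I-4N_\epsilon N_{\epsilon'})^{-1/2}\Big].$$

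We bound the second moment of each factor. For the first, averaging over $\tau$ gives at most $\mathbb E\exp(8\sum_i\langle\zeta_i,\tilde\zeta_i'\rangle^2)$. Given $\tilde\zeta'$, the exponent is a nonnegative quadratic form in $\zeta$ with mean $8q(\tilde\zeta')\le8\delta$. Lemma 2.2(1) bounds the expectation by $(1-16\delta)^{-1/2}$.

For the second factor, the eigenvalues of $4N_\epsilon N_{\epsilon'}$ lie in $[0,1/4]$. Hence

$$\det(I-4N_\epsilon N_{\epsilon'})^{-1}\le e^{8\operatorname{Tr}(N_\epsilon N_{\epsilon'})}=e^{8\tau^\top M\tau},\qquad M_{ij}:=\|N_{ij}\|_F^2.$$

Here $M\succeq0$, because $\tau^\top M\tau=\|N^{1/2}J_\tau N^{1/2}\|_F^2$ for every real vector $\tau$. Also $\operatorname{Tr}M\le\Delta\le\delta$. Since $\tau$ is $I$-sub-Gaussian, Lemma 2.2(1) again gives the bound $(1-16\delta)^{-1/2}$.

By Cauchy–Schwarz, $\chi^2\le(1-16\delta)^{-1/2}-1\le16\delta$. The total variation distance is thus at most $\Delta^{1/3}+2\sqrt\delta=3\Delta^{1/3}$. ∎

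## B Proofs of results in §3

**Proof of Proposition 3.1.** Let $\lambda=\lambda_{\min}(H_0)$, and let $u$ be a corresponding $\mathcal F_{t_0}$-measurable unit eigenvector. For any $y$,

$$w(y)^2:=\sum_{r=1}^m\|W_r(H_0)y\|^2\ge Q_m(\lambda)\langle u,y\rangle^2.$$

Let $\tilde D_j$ be the right side of (3) with the terms $e_s$ removed. For $\mathcal F_{b_j}$-measurable $y$, Lemma 2.1 shows that

$$G_j(y):=\{|\langle y,\tilde D_j\rangle|\ge\sigma_0w(y)/2\}$$

has conditional probability at least $p$ given $\mathcal F_{b_j}$. This event belongs to $\mathcal F_{b_{j+1}}$.

In an admissible window, $\sum_s\|e_s\|^2\le\sigma_0^2/16$. Cauchy–Schwarz then gives $|\langle y,D_j-\tilde D_j\rangle|\le\sigma_0w(y)/4$. Thus admissibility and $G_j(y)$ together imply

$$\langle y,D_j\rangle^2\ge\sigma_0^2Q_m(\lambda)\langle u,y\rangle^2/16. \tag{5}$$

Along $k$ consecutive blocks, the product of the factors $2^{-\mathbf 1\{G_j(y)\}}/(1-p/2)$ is a supermartingale. The probability that fewer than $pk/2$ of the events occur is therefore at most $2^{pk/2}(1-p/2)^k\le e^{-pk/8}$.

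Apply this to the first $k$ blocks with $y=u$. Put $z=\mathbf Uu$, and apply it to the last $k$ blocks with $y=\mathbf U^\top z$. This vector is determined before those blocks begin, and $\langle u,y\rangle=\|z\|^2$.

Let $q=p\sigma_0^2Q_m(\lambda)/32>0$. Outside an event of probability at most $2e^{-pk/8}$, admissibility and (5) give

$$\|z\|^2\ge kq,\qquad \|\mathbf V\mathbf U^\top z\|^2\ge kq\|z\|^4.$$

Hence $\|\mathbf V\mathbf U^\top\|^2\ge kq\|z\|^2\ge k^2q^2$, that is, $32T\ge p\sigma_0^2Q_m(\lambda)$. If $\lambda\le1/\eta$, monotonicity of $Q_m$ gives $\widehat\lambda\le\lambda$. If $\lambda>1/\eta$, this holds by definition. ∎

**Proof of Theorem 3.2.** At most $j$ windows start at $2^j$, and each fails with probability at most $\alpha/j^3$. The total is at most $\alpha\sum_{j\ge3}j^{-2}<\alpha$. Finally, $x\mapsto\lambda_{\min}(\nabla^2F(x))$ is $L_H$-Lipschitz. ∎

## C Proofs of results in §4

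### C.1 Proof of Theorem 4.1

Take $x^\star=0$ and $H=\operatorname{diag}(\lambda_i)$, and put $a_i=1-\eta\lambda_i\in[0,1]$. Under either initialization,

$$x_{t,i}=\eta\sum_{s\le t}a_i^{t-s}\xi_{s,i},$$

where the sum starts at $1$ or at $-\infty$.

*Step 1: a bound on $T$.* For a given window, define

$$\phi_i:=\min\{1,(\eta m\lambda_i)^{-2}\},\qquad \Phi:=\operatorname{diag}(\phi_i),\qquad \beta:=4\sigma^2\eta^2m,\qquad \theta^2:=\|\Phi\|^2+\frac{\operatorname{Tr}\Phi^2}k.$$

We claim that, with probability at least $1-3e^{-k}$,

$$T\le52\beta(\theta+\theta^2). \tag{6}$$

Consider the linear map $(\xi_{s,i})_s\mapsto(D_{j,i})_j$. We bound its norm in two ways.

- The map from noise to iterates is a convolution whose kernel has $\ell_1$ norm at most $1/\lambda_i$. The $D_j$ weight the iterates by disjointly supported vectors of squared norm $2/m$.
- The map from noise to increments $x_{s,i}-x_{s-1,i}$ is a convolution whose kernel has $\ell_1$ norm at most $2\eta$. The $D_j$ weight the increments by disjointly supported vectors with entries in $[0,1]$ that sum to $m$.

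The squared norm of the map is therefore at most $\min\{2/(m\lambda_i^2),4\eta^2m\}\le4\eta^2m\phi_i$. Consequently, $\mathbf U^\top q$ and $\mathbf V^\top q$ are $\beta\Phi$-sub-Gaussian for every unit vector $q$.

Let $\tau=t_0+2km$. Split $\mathbf V=\mathbf V_{\rm old}+\mathbf V_{\rm new}$ into the contributions of the noise up to $\tau$ and after $\tau$. Given $\mathcal F_\tau$, the vector $\mathbf V_{\rm new}^\top q$ is $\beta\Phi$-sub-Gaussian.

Because the middle block is discarded, the weight in $\mathbf V$ of $\xi_{s,i}$ with $s\le\tau$ equals $a_i^{2m}$ times the weight of $\xi_{s+2m,i}$. Since $a_i^{4m}\le e^{-4\eta m\lambda_i}\le\phi_i^2$, the vector $\mathbf V_{\rm old}^\top q$ is $\beta\Phi^3$-sub-Gaussian.

Now apply Lemma 2.2(2) twice with $\Gamma=\beta\Phi^2$, and once conditionally on $\mathcal F_\tau$ with the $k\times k$ matrix $\Gamma=\beta\mathbf U\Phi\mathbf U^\top$. This gives

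$$\|\mathbf U\Phi^{1/2}\|^2\le48k\beta\theta^2,\qquad \|\mathbf V_{\rm old}\Phi^{-1/2}\|^2\le48k\beta\theta^2,\qquad \|\mathbf V_{\rm new}\mathbf U^\top\|^2\le56k\beta\|\mathbf U\Phi^{1/2}\|^2.$$

Since $\mathbf V_{\rm old}\mathbf U^\top=(\mathbf V_{\rm old}\Phi^{-1/2})(\mathbf U\Phi^{1/2})^\top$, (6) follows.

In the remaining steps, $j$ is the largest integer with $2^{j+1}\le t$. Then $t/32<2^{j-3}\le t/16$ and $k_j\le Ch$. Every $k\ge k_j$ satisfies $5e^{-k}\le\alpha$.

*Step 2: part 1.* Write $\mathcal C=\mathcal C_S(H)$, and let $C_1\ge1$ be a large constant. Since $1/\mathcal C\ge1/\mu\ge\eta$, there is a power of two $m$ with

$$C_1/\mathcal C\le\eta m<2C_1/\mathcal C.$$

The hypothesis gives $S\mathcal C\ge Ch$. Hence $k=2^{j-3}/m\ge S\mathcal C/(64C_1)\ge k_j$ once $C$ is large relative to $C_1$, so this window is used in (4). Moreover,

$$\|\Phi\|\le C_1^{-2},\qquad \frac{\operatorname{Tr}\Phi^2}k\le\frac{32\operatorname{Tr}H^{-4}}{(\eta m)^3S}\le32C_1^{-3}.$$

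For large $C_1$, (6) gives $T\le p\sigma_0^2\eta^2m/800$.

At $\lambda=1/(2\eta m)$ we have $(1-\eta\lambda)^l\ge1/2$ for $l<m$, so $Q_m(\lambda)\ge\eta^2m/12$. Any value $T<p\sigma_0^2\eta^2m/384$ therefore yields

$$\widehat\lambda\ge1/(2\eta m)\ge\mathcal C/(4C_1).$$

*Step 3: arbitrary initialization.* Since $t_0>t/4$, the initial condition adds a vector of norm at most $\delta=e^{-\mu S/4}\|x_0\|$ to each iterate in the window. It changes each of $\mathbf U$ and $\mathbf V$ by at most $2\sqrt k\,\delta$ in norm.

By Lemma 2.2(2), the unperturbed matrices have squared norms at most $56\beta dk$, except with probability $2e^{-k}$. Thus $T$ changes by at most $30\delta\sqrt{\beta d}+4\delta^2$. Since $\beta\ge\eta\sigma^2/\mu$, the additional hypothesis makes $d\delta^2/\beta$ smaller than any prescribed constant. The conclusion of Step 2 persists.

*Step 4: part 2.* Let $k$ be the least power of two with $k\ge k_j$, and put $m=2^{j-3}/k\ge ct/h$. Since $\theta^2\le2d$, (6) gives $T\le C\sigma^2\eta^2md$.

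For $\gamma>0$ and $a=1+\eta\gamma$, the AM–GM inequality and Chebyshev's sum inequality give

$$Q_m(-\gamma)\ge\frac{\eta^2}{m^2}\sum_{r=1}^mr^2a^{r-1}\ge\frac{\eta^2m}3\,a^{(m-1)/2}.$$

Take $\gamma=C_2\log(2d)/(\eta m)$. The hypothesis on $t$ ensures $\eta\gamma\le1$ and $m\ge2$, so $a^{(m-1)/2}\ge(2d)^{C_2/8}$. For large $C_2$, we obtain $\widehat\lambda\ge-\gamma\ge-Ch\log(2d)/S$. ∎

### C.2 Proof of Proposition 4.2

Rescale space so that $\eta\sigma=1$. Write $K=\eta H=\operatorname{diag}(\kappa_i)$ and $\kappa=\eta\ell$, so that $\kappa<\kappa_i\le1/5$.

*Step 1: the alternatives.* Choose $\nu>0$ with $\nu^2\sum_i(\kappa_i^2-\kappa^2)^{-1}=1$, and put $v=(\nu,\dots,\nu)^\top$. Then $K^2-\kappa^2I-vv^\top$ is positive semidefinite and singular. Therefore

$$K':=(K^2-vv^\top)^{1/2}$$

has smallest eigenvalue $\kappa$. By operator monotonicity of the square root, $E:=K-K'$ satisfies $0\preceq E\preceq K$. Set $H_\epsilon=\operatorname{diag}(\epsilon)K'\operatorname{diag}(\epsilon)/\eta$. The run under $H_\epsilon$ is distributed as the run under $K'/\eta$ with coordinate $i$ multiplied by $\epsilon_i$.

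*Step 2: two estimates.* For $z\ge0$, define

$$f_i(z):=\frac{\nu^2/(\kappa_i^2+z^2)}{1-\sum_j\nu^2/(\kappa_j^2+z^2)},\qquad \Xi(z):=\sum_j\frac1{(\kappa_j^2-\kappa^2)(\kappa_j^2+z^2)}.$$

By the choice of $\nu$, the denominator of $f_i$ equals $\nu^2(\kappa^2+z^2)\Xi(z)$. We also have

$$\Xi(z)\ge\sum_j(\kappa_j^2+z^2)^{-2},\qquad \Xi(z)\ge\frac{\kappa^2}{\kappa^2+z^2}\operatorname{Tr}K^{-4}.$$

Using each bound once gives $\sum_if_i(z)^2\le[\kappa^2(\kappa^2+z^2)\operatorname{Tr}K^{-4}]^{-1}$. Hence

$$\sum_i\int_0^\infty f_i(z)^2\,dz\le\frac\pi{2\kappa^3\operatorname{Tr}K^{-4}}. \tag{7}$$

Next, the identity $\sqrt y=\frac2\pi\int_0^\infty\big(1-\frac{z^2}{y+z^2}\big)dz$ and the Sherman–Morrison formula give

$$E_{ii}=\frac2\pi\int_0^\infty\frac{z^2}{\kappa_i^2+z^2}f_i(z)\,dz.$$

The function $f_i$ is decreasing, and $f_i(z)\le2f_i(1)/z^2$ for $z\ge1$. Thus $\int_0^\infty f_i\le3\int_0^1f_i$, and Cauchy–Schwarz yields

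$$E_{ii}^2\le4\int_0^1f_i(z)^2\,dz. \tag{8}$$

*Step 3: the spectrum of the residuals.* Extend the stationary run to all integer times, and put $y_s=x_s-(I-K)x_{s-1}$. Under $\mathbb P_H$, this is standard Gaussian white noise. For $\omega\in[-\pi,\pi]$, let

$$\rho=|1-e^{\mathrm i\omega}|^2,\qquad \Theta=I-(I-K)e^{-\mathrm i\omega},\qquad \Pi=\Theta^*\Theta=K^2+\rho(I-K).$$

Under $K'$, the spectral density of $(x_s)$ with respect to $d\omega/2\pi$ is the inverse of

$$K'^2+\rho(I-K')=\Pi+\rho E-vv^\top.$$

The spectral density of $(y_s)$ is therefore $(I+\mathsf N-qq^*)^{-1}$, where $\mathsf N=\rho\,\Theta^{-*}E\Theta^{-1}$ and $q=\Theta^{-*}v$. Write this density as $I+\mathsf P-\mathsf N$.

We have $\Pi_{ii}\ge\kappa_i^2+4\rho/5\ge\kappa_i^2+\omega^2/4$. It follows that $0\preceq\mathsf N\preceq I/4$, that $\mathsf N_{ii}\le5E_{ii}/4$, and that $\|q\|<1$. Since inversion reverses the semidefinite order,

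$$0\preceq(I+\mathsf N)^{-1}-I+\mathsf N\preceq\mathsf P\preceq\frac{qq^*}{1-\|q\|^2}+\mathsf N.$$

In particular, $\mathsf P_{ii}\le f_i(|\omega|/2)+5E_{ii}/4$. By (7) and (8),

$$\sum_i\int_{-\pi}^\pi(\mathsf P_{ii}^2+\mathsf N_{ii}^2)\,d\omega\le\frac C{\kappa^3\operatorname{Tr}K^{-4}}. \tag{9}$$

*Step 4: restriction to the observed path.* Put $a_i=1-\kappa_i$. Observing $(x_0,\dots,x_t)$ is equivalent to observing, for each $i$, the block

$$\big((1-a_i^2)^{1/2}x_{0,i},\ y_{1,i},\dots,y_{t,i}\big).$$

Since $x_{0,i}=\sum_{l\ge0}a_i^ly_{-l,i}$, these are $t+1$ orthonormal linear functionals of $(y_{s,i})_s$. Their joint covariance is $I$ under $\mathbb P_H$. Under $K'$ it is $I+P-N$, where $P$ and $N$ are compressions of the real convolution operators with symbols $\mathsf P$ and $\mathsf N$. Thus $P,N\succeq0$ and $\|N\|\le1/4$.

The Fourier transform of the first functional has squared modulus at most $(1-a_i^2)/(1-a_i)^2\le2/\kappa$. For each of the others, the squared modulus is $1$. Bessel's inequality gives

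$$\|P_{ii}\|_F^2\le(t+2/\kappa)\int_{-\pi}^\pi\mathsf P_{ii}^2\,\frac{d\omega}{2\pi},$$

and likewise for $N_{ii}$. By (9), Lemma 2.3 applies with

$$\Delta\le C\,\frac{t+1/\kappa}{\kappa^3\operatorname{Tr}K^{-4}}=C\,\frac{1+S\ell}{\ell^4\operatorname{Tr}H^{-4}}.\qquad∎$$

### C.3 Proof of Theorem 4.3

*Part 1.* Put $h=\log(1/\alpha)\ge4\log2$, $\ell=h/(4S)$ and $\mathcal A=\{\bar\Lambda_t>0\}$.

First consider any $0\prec H'\preceq I/(5\eta)$ whose smallest eigenvalue $\mu'$ is at most $\ell$, with unit eigenvector $u$. Let $\mathbb Q$ be the law of the run with Hessian $H'-\mu'uu^\top$ and the same initial distribution as $\mathbb P_{H'}$. Validity gives $\mathb{Q}(\mathcal A)\le\alpha$. The chain rule gives

$$\mathrm{KL}(\mathbb P_{H'}\|\mathbb Q)=\frac{t\mu'^2}{2\sigma^2}\cdot\frac{\eta^2\sigma^2}{1-(1-\eta\mu')^2}\le\frac{S\mu'}2\le\frac h8.$$

By data processing, $h\,\mathbb P_{H'}(\mathcal A)\le h/8+\log2$, so $\mathbb P_{H'}(\mathcal A)\le3/8$.

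If $\mu\le\ell$, take $H'=H$. Otherwise $h/\mu<4S$, and for $c\le1/8$ the hypothesis implies $S\le2ch^{3/4}(\operatorname{Tr}H^{-4})^{1/4}$. Then

$$\frac{1+S\ell}{\ell^4\operatorname{Tr}H^{-4}}\le\frac{256\,S^4}{h^3\operatorname{Tr}H^{-4}}\le256(2c)^4.$$

For small $c$, the distance in Proposition 4.2 is at most $1/8$. Applying the preceding bound to each $H'=H_\epsilon$ gives $\mathbb P_H(\mathcal A)\le1/2$.

*Part 2.* By part 1, we may assume $S>c(\operatorname{Tr}H^{-4})^{1/4}$. Put $\ell=C_3\mathcal C_S(H)$ with $C_3\ge1$. If $\ell\ge\mu$, validity proves the claim. Otherwise $\ell^3=C_3^3S/\operatorname{Tr}H^{-4}$, and

$$\frac{1+S\ell}{\ell^4\operatorname{Tr}H^{-4}}\le C_3^{-4}c^{-4/3}+C_3^{-3}.$$

Under every $H_\epsilon$, the event $\{\bar\Lambda_t>\ell\}$ has probability at most $\alpha$. Proposition 4.2 completes the proof for large $C_3$.

*Part 3.* Put $\gamma=(\log d)/(16S)$. For $u$ uniform on $\{\pm d^{-1/2}\}^d$, let $\mathbb P_u$ be the law of the run on $-\gamma\langle u,x\rangle^2/2$ started at $0$. Let $L_u$ be its density with respect to the law $\mathbb P_0$ of the run on $F\equiv0$. Under $\mathbb P_u$, the variance of $\langle u,x_s\rangle$ is at most $\eta^2\sigma^2te^{2\gamma S}$ for $s\le t$. Therefore

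$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le(\gamma S)^2e^{2\gamma S}\le d^{1/4}.$$

Let $\tilde L_u=L_u\mathbf 1\{\log L_u\le d^{3/8}\}$. The $\mathbb P_u$-mean of $(\log L_u)_+$ is at most $d^{1/4}+1$. By Markov's inequality, $\int\tilde L_u\,d\mathbb P_0\to1$ as $d\to\infty$.

Each $\tilde L_u$ is a function of the normalized increments of $\langle u,x_s\rangle$. Under $\mathbb P_0$, the increments for $u$ and $u'$ are standard Gaussian vectors with correlation $r=\langle u,u'\rangle$. Gaussian hypercontractivity (Nelson, 1973) states that $r$-correlated standard Gaussian vectors $X,Y$ satisfy $\mathbb E[f(X)g(Y)]\le\|f\|_{1+|r|}\|g\|_{1+|r|}$. Hence

$$\int\tilde L_u\tilde L_{u'}\,d\mathbb P_0\le e^{2|r|d^{3/8}}.$$

For independent $u,u'$, the variable $r$ is $(1/d)$-sub-Gaussian, so the mean of the right side tends to $1$. Thus the average of $\tilde L_u$ over $u$ tends to $1$ in $L^2(\mathbb P_0)$, uniformly in $t$ and $\eta$. Since $L_u\ge\tilde L_u$, the total variation distance between $\mathbb P_0$ and the mixture of the $\mathbb P_u$ tends to zero. Validity gives $\mathbb P_u(\bar\Lambda_t>-\gamma)\le\alpha$ for every $u$, and the claim follows. ∎

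### C.4 Proof of Corollary 4.4

We may assume $\varepsilon\le1$. Under $\mathbb P_H$, each $x_s$ is a centered Gaussian vector with covariance at most $\eta\sigma^2H^{-1}$. Thus $\mathbb E\|x_s\|^4\le3(\eta\sigma^2\operatorname{Tr}H^{-1})^2$. If $\mathbb P_F$ is the law of the run on $F$, then

$$\mathrm{KL}(\mathbb P_H\|\mathbb P_F)=\sum_{s<t}\frac{\mathbb E\|\nabla F(x_s)-Hx_s\|^2}{2\sigma^2}\le\frac{3\varepsilon}8.$$

By Pinsker's inequality, the two laws are within $\sqrt\varepsilon$ in total variation. This transfers the lower bounds.

For the upper bound, work under $\mathbb P_H$ with the window from Step 2 of §C.1. The value of $\widehat\lambda$ does not depend on $L_H$. The admissibility sum has mean at most $48\varepsilon\sigma^2$, so admissibility fails with probability at most $192\varepsilon$.

Finally, $S\ge\mathcal T_1(H)$ implies $S\,\mathcal C_S(H)\ge1$ and $\mathcal C_S(H)\ge(\operatorname{Tr}H^{-4})^{-1/4}\ge1/\operatorname{Tr}H^{-1}$. Consequently,

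$$\mathbb E\big[L_H^2\|x_t-x_{t_0}\|^2\big]\le\frac{4\varepsilon}{S\operatorname{Tr}H^{-1}}\le4\varepsilon\,\mathcal C_S(H)^2.$$

The correction in (4) is therefore at most $c\,\mathcal C_S(H)/2$, except with probability $C\varepsilon$. Transferring the resulting event to $\mathbb P_F$ proves the claim, with $c$ halved. ∎
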